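# Sharp Measurement Bounds for Target Localization in Clutter with Any Number of Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many measurements are needed to recover the support of a $k$-sparse signal of length $N$ in the clutter model of Iwen and Tewfik, when the measurements are taken in $R$ adaptive rounds. In the noise-dominated, sublinear-sparse regime, the optimal number for success probability $p=1-\delta$ is asymptotic to
$$2p^{1/k}\,\frac{\sigma^2}{C_{\min}^2}\Big(\sqrt{\ln(k/\delta)}+\sqrt{\ln^{(R)}(N/\delta)}\Big)^2$$
whenever the bracket tends to infinity. Here $\ln^{(R)}$ is the $R$-fold iterated logarithm. When $k/\delta$ is large and $\delta$ is small, we also find the second-order term.

The lower bounds hold for arbitrary linear measurements in Gaussian clutter. The upper bounds use only group tests, allow arbitrary signs and dynamic range, and hold for every clutter distribution of finite variance, even when its mean is unknown.

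## 1 Introduction

A radar searching for a few point targets collects clutter from everything it illuminates. A wide beam covers many positions but is noisy, while a narrow beam is quiet but covers few. We ask how many measurements such a search needs, and how this number depends on how often the beams may be redesigned.

Let $f\in\mathbb R^N$ hold the coefficients of a signal in a known orthonormal basis. We call the coordinates *cells* and the nonzero ones *spikes*. The signal is *admissible* if it has at most $k$ spikes, each of magnitude at least $C_{\min}$. Let $\sigma^2$ be the clutter variance over the whole region, and put $S=\sigma^2/C_{\min}^2$.

Iwen and Tewfik [1, Theorem 2] showed that $O(S\ln^2(k\ln N))$ adaptive measurements recover the support when $S=\Omega(k\ln^3N)$. Their binary searches take about $\log N$ rounds and tolerate any clutter of finite variance [1, Theorem 4].

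Later work mostly treats Gaussian noise under an energy budget. In the present units, $\Omega(S)$ is necessary [2] and $O(S(\ln k+\ln\ln\ln N))$ is sufficient [3]. For nonnegative signals, Malloy and Nowak [4] obtain $20S\ln(8k/\delta)$ in about $\log_2(N/k)$ rounds. With unrestricted rounds, the value $2S\ln k$ is attained by sampling every cell separately, which takes at least $N$ measurements. The matching lower bounds concern cell-by-cell sampling or the expected number of misclassified cells [5, 6, 7]. For one round of direct observations, the sharp threshold is given in [8]. Iterated logarithms describe the cost of limited adaptivity, up to constant factors, in arm identification [9] and in a pooled exploration problem [10]. Multistage tests on separately sampled data streams are studied in [11, 12, 13].

We use the following model. A test $\mathcal M_t\in\mathbb R^N$ returns the reading
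$$y_t=\langle \mathcal M_t,\ f+\mathcal P_t\rangle. \tag{1}$$
The clutter vectors $\mathcal P_t$ are independent and identically distributed. The entries of each are uncorrelated, with a common unknown mean $\mu$ and variance at most $\sigma^2/N$. *Gaussian clutter* means $\mathcal P_t\sim\mathcal N(0,(\sigma^2/N)I)$. A *group test* is the indicator vector of a set of cells, called a *pool*. The point-target model of [1] takes this form when $[0,1]$ is cut into $N$ equal cells.

An *$R$-round strategy* draws a random seed. In each round it chooses a list of tests from the seed and the readings of earlier rounds, and at the end it outputs a set $\hat T$. It uses $m$ measurements if it never makes more than $m$ tests, whatever the readings are. It *succeeds* if $\hat T=\operatorname{supp}(f)$ with probability at least $p$ for every admissible $f$. The parameters $N,k,\sigma,C_{\min},p$ are known.

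We find the optimal number of measurements, with its leading constant, for every $R$. The algorithm combines sequential elimination [14, 5] with random pooling [15]. Its new ingredient is an asymmetric version of Catoni's influence function [16], whose weights were suggested by the Pinsker-type inequalities of [17]. The lower bound uses changes of measure between rounds, as in [9, 10], and a truncated second moment, as in [18]. Its new ingredient is a small random perturbation of the amplitudes, which makes the spikes nearly independent under any adaptive design.

Section 2 states the results. Section 3 analyzes one round of screening, and Section 4 builds the algorithms from it. Section 5 concludes. The appendices prove the lower bounds.

## 2 Results and Discussion

Let $\delta=1-p\in(0,1/2]$, and define
$$a=\ln\frac k\delta,\qquad \ell_1=\ln\frac N\delta,\qquad \ell_{r+1}=\max\{1,\ln \ell_r\},\qquad \Lambda=\sqrt a+\sqrt{\ell_R}.$$
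Put $j=\lceil\ln(1/\delta)\rceil$ and $\kappa=k+j$. **Throughout we assume $N\ge400\kappa\ell_1$.** It follows that $1.8<\Lambda\le2\sqrt{\ell_1}\le\ell_1$. The constants denoted $c$, and those implied in the theorems and proofs, are absolute. In particular they do not depend on $R$.

Let $m_R^-$ be the least number of measurements of an $R$-round strategy with arbitrary tests that succeeds in Gaussian clutter. Let $m_R^+$ be the least number for a strategy with group tests that succeeds for every clutter distribution in our model. Then $m_R^-\le m_R^+$.

**Theorem 1.** *For every $R\ge1$ we have $m_R^-\ge S/2$ and*
$$m_R^-\ \ge\ 2p^{1/k}S\big(\Lambda-c\sqrt{\ln\Lambda}\big)_+^2 .$$

*Proof:* See Appendix A. □

**Theorem 2.** *For every $R\ge1$ and $\varepsilon\in(0,1]$,*
$$m_R^+\ \le\ 2(1+\varepsilon)p^{1/k}S\big(\Lambda+c\sqrt{\ln\Lambda}\big)^2+c\kappa\big(\varepsilon^{-3}\Lambda^2+\ell_1\big).$$

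*Proof:* See Section 4.2. □

From now on $m_R$ denotes either $m_R^-$ or $m_R^+$. Taking $\varepsilon=1$, $\ell_1^{-1/4}$ and $1/\Lambda$ in turn gives the following.

**Corollary 1.** *If $S\ge\kappa\ell_1$, then $m_R=\Theta(S\Lambda^2)$. Moreover,*
$$m_R=(2+o(1))\,p^{1/k}S\Lambda^2$$
*uniformly as $\Lambda\to\infty$. If $S\ge\kappa\ell_1^2$, the relative error is $O(\sqrt{\ln\Lambda}/\Lambda)$.*

For $\delta\ge1/N$ we have $\kappa\ell_1=O(k\ln^2N)$, so the first noise condition is weaker than that of [1]. As an example, let $S\ge k\ln^3N$, and let $\delta\to0$ with $\ln(1/\delta)=o(\ln k)$. The leading term of $m_R/S$ is then as follows.

| Sparsity | $R=1$ | $R=2$ | $R\ge3$ | Bound of [1] |
|---|---|---|---|---|
| $k=\ln^\gamma N$, $\gamma>0$ | $2\ln N$ | $2(1+\sqrt\gamma)^2\ln\ln N$ | $2\gamma\ln\ln N$ | $O((\ln\ln N)^2)$ |
| $k=N^\gamma$, $0<\gamma<1$ | $2(1+\sqrt\gamma)^2\ln N$ | $2\gamma\ln N$ | $2\gamma\ln N$ | $O(\ln^2N)$ |

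When $\ell_R$ is much smaller than $a$, the leading term no longer depends on $R$. The next theorem gives the remaining dependence.

**Theorem 3.** *Suppose that $S\ge\kappa\ell_1^2$, $\ell_R\le\sqrt a$ and $\delta\le1/\sqrt a$. Put $b=(\ell_R-\frac12\ln a)_+$. Then*
$$m_R=2S\big(a+2\sqrt{ab}+O(\sqrt a)\big).$$

*Proof:* See Section 4.3 and Appendix B. □

For $k=N^\gamma$ with $\gamma$ fixed and $\delta=1/\ln N$, this gives $m_2=2S(a+\sqrt{2a\ln a}+O(\sqrt a))$. A third round removes the middle term.

The formula in Corollary 1 has a simple explanation. Later rounds are expensive per cell, so the first round must discard all but a fraction of about $1/\ell_{R-1}=e^{-\ell_R}$ of the empty cells. It may lose each spike with probability only $e^{-a}$. A Gaussian test with these two error probabilities needs signal-to-noise ratio about $2\Lambda^2$, and $m$ measurements supply $m/S$ per cell on average.

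## 3 Single Round Screening

In the rest of the paper we rescale so that $C_{\min}=1$ and $\sigma^2=S$. The basic step repeatedly splits the candidate cells into random pools and scores each cell by a bounded function of its readings. Boundedness controls both heavy-tailed clutter and interference from large spikes.

### 3.1 A Score That Needs Only the Variance

**Lemma 1.** *Let $s\in(0,1)$, $\bar s=1-s$, $\alpha=(1+s)/6$ and $\beta=(1+\bar s)/6$, so that $\alpha+\beta=1/2$. There is a nondecreasing function $\psi_s:\mathbb R\to[-2,2]$ with*
$$e^{s\psi_s(x)}\le1+s(x+\alpha x^2),\qquad e^{-\bar s\psi_s(x)}\le1+\bar s(-x+\beta x^2).$$

*Proof:* Call the right-hand sides $F_+$ and $F_-$. Their minima are $(1-s/2)/(1+s)$ and $(1-\bar s/2)/(1+\bar s)$, attained at $-1/(2\alpha)$ and $1/(2\beta)$. Both minima are positive. Put $\psi_+=s^{-1}\ln F_+$ and $\psi_-=-\bar s^{-1}\ln F_-$. Expanding gives
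$$\psi_+'-\psi_-'=\frac{(1+2\alpha x)F_--(1-2\beta x)F_+}{F_+F_-}=\frac{2\alpha\beta x^3}{F_+F_-}.$$
Both functions vanish at $0$, so $\psi_-\le\psi_+$ everywhere. Define
$$\psi_s(x)=\begin{cases}\psi_-(\min\{x,1/(2\beta)\}),&x\ge0,\\ \psi_+(\max\{x,-1/(2\alpha)\}),&x\le0.\end{cases}$$
This function is nondecreasing. Since $\psi_+$ increases on $[0,\infty)$ and $\psi_-$ increases on $(-\infty,0]$, it satisfies $\psi_-\le\psi_s\le\psi_+$. These are the two claimed inequalities. Finally, $s^{-1}\ln\frac{1+s}{1-s/2}\le1+\ln2<2$, and likewise for $\bar s$. □

The case $s=1/2$ is a rescaling of Catoni's function [16]. Other values of $s$ give two unequal error exponents from a single test.

### 3.2 Clutter with Unknown Mean

**Lemma 2.** *One round of $O((S+j)\ln(8\Lambda))$ group tests yields an estimate $\hat\mu$ that, except with probability $\delta/(8\Lambda)$, satisfies*
$$|\hat\mu-\mu|\le\kappa/N. \tag{2}$$

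*Proof:* Choose a uniformly random pool of $g=\lfloor N/(16k)\rfloor\ge N/(32k)$ cells. Measure it $\lceil512kS/\kappa^2\rceil$ times and divide the average reading by $g$. The pool contains a spike with probability at most $1/16$. If it contains none, the result has mean $\mu$ and variance at most $\kappa^2/(16N^2)$. By Chebyshev's inequality, Equation 2 therefore holds with probability at least $7/8$.

Take the median of $O(j\ln(8\Lambda))$ independent copies and apply the Chernoff bound. The count follows from $jk\le\kappa^2$. □

The estimate is used only for decoding, so these tests can be included in the first round. We condition on them and assume Equation 2 in Lemmas 3 and 4.

### 3.3 The Sieve

> **Algorithm 1: SIEVE**
>
> **Input:** a set $U$ of $n\ge1$ cells, numbers $u,w\ge1$, and $\epsilon\in[\kappa/N,1/400]$.
>
> 1. Set $V=Sn/N+\kappa/\epsilon^3$, $\ g=\max\{1,\lfloor n/(\epsilon V)\rfloor\}$, $\ B=\lceil n/g\rceil$ and $h=n/(gV)$.
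> 2. Make $L=\lceil2(u+w)^2/((1-156\epsilon)h)\rceil$ independent passes. In each pass, place the cells of $U$ uniformly at random into distinct slots of $B$ pools with $g$ slots each, and measure every pool.
> 3. If cell $i$ lies in pool $\Pi$ with reading $y$ in pass $\nu$, set $Y_{i\nu}=h(y-|\Pi|\hat\mu)$.
> 4. Set $s=w/(u+w)$ and $\theta=Lh(\alpha+56\epsilon)+w^2/s$, with $\alpha$ as in Lemma 1.
>
> **Output:** the set $U'$ of cells $i$ with $\max_\pm\sum_\nu\psi_s(\pm Y_{i\nu})\ge\theta$.

An empty input is returned without any measurements.

**Lemma 3.** *Algorithm 1 uses one round of at most $2(1+300\epsilon)V(u+w)^2$ group tests. Moreover:*

1. *Each spike in $U$ is rejected with probability at most $e^{-u^2}$.*
2. *Each empty cell in $U$ is kept with probability at most $2e^{-w^2}$.*
3. *For $\lambda\ge1$, $\ \mathbb P\big(|U'|>\kappa+6\lambda ne^{-w^2}\big)\le\delta/\lambda$.*

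*Proof:* The definition of $g$ gives $h\le2\epsilon$. If $g=1$, then $B=hV$. If $g\ge2$, then
$$h\ge\epsilon,\qquad B\ge hV\ge\kappa/\epsilon^2,\qquad g\le N\epsilon^2/\kappa .$$
In both cases $B\le(1+\epsilon)hV$ and $g\kappa/N\le\epsilon$. Also $Lh\le2(u+w)^2(1+257\epsilon)$. This gives the bound on the number $BL$ of tests.

*Collisions.* Suppose $d\le\kappa$ cells have been placed in a pass. The next cell joins the pool of one of them with conditional probability at most $\epsilon h$. Indeed, this probability is zero if $g=1$. Otherwise it is at most $d(g-1)/(Bg-d)\le\kappa/B\le\epsilon^2\le\epsilon h$.

*Clutter.* Given the placement, let $W$ be the value that $Y_{i\nu}$ would take if $f$ were zero. Then $|\mathbb EW|\le\epsilon h$ and $\operatorname{Var}W\le h^2gS/N\le h$. Lemma 1, with $\alpha,\beta\le1/3$ and $h\le2\epsilon$, gives
$$\mathbb Ee^{s\psi_s(\pm W)}\le e^{sh(\alpha+2\epsilon)},\qquad \mathbb Ee^{-\bar s\psi_s(h\pm W)}\le e^{\bar sh(\beta-1+2\epsilon)}. \tag{3}$$

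*Spikes.* Let $f_i\ge1$; the negative case is symmetric. If no other spike shares the pool, then $Y_{i\nu}\ge h+W$, and Equation 3 applies by monotonicity. Otherwise $e^{-\bar s\psi_s}\le e^{2\bar s}$, which exceeds the bound in Equation 3 by a factor of at most $e^{3\bar s}\le1+20\bar s$. Averaging over the placement,
$$\mathbb Ee^{-\bar s\psi_s(Y_{i\nu})}\le e^{\bar sh(\beta-1+22\epsilon)}.$$
By Markov's inequality and $\alpha+\beta=1/2$, the rejection probability is at most
$$\exp\big(\bar s\,[w^2/s-Lh(\tfrac12-78\epsilon)]\big)\le\exp\big(\bar s\,[w(u+w)-(u+w)^2]\big)=e^{-u^2}.$$

*Empty cells.* Fix a set $J\subseteq U$ of at most $j$ empty cells, and signs $\zeta_i$ for $i\in J$. In a given pass, place the spikes first and then the members of $J$ one at a time. Let $D$ count the members that join an already occupied pool. The collision bound and $e^{4s}-1\le54s$ give $\mathbb Ee^{4sD}\le e^{54s\epsilon h|J|}$.

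At most $2D$ members of $J$ share a pool with a spike or another member. The others lie in distinct spike-free pools, whose readings are independent. Equation 3 and $\psi_s\le2$ now give
$$\mathbb E\prod_{i\in J}e^{s\psi_s(\zeta_iY_{i\nu})}\le e^{sh(\alpha+56\epsilon)|J|}.$$
Multiply over the passes, apply Markov's inequality, and sum over the signs. The result is $\mathbb P(J\subseteq U')\le(2e^{-w^2})^{|J|}$, which contains Part 2.

It follows that the number $X$ of empty cells kept satisfies $\mathbb E[X(X-1)\cdots(X-j+1)]\le(2ne^{-w^2})^j$. The event in Part 3 implies $X>j+2e\lambda ne^{-w^2}$. Its probability is therefore at most $(e\lambda)^{-j}\le\delta/\lambda$. □

## 4 Multiple Round Targeting

Only the first round has to be run with the optimal constant. It leaves so few candidates that the later rounds may lose constant factors.

### 4.1 Removing the Remaining Empty Cells

> **Algorithm 2: CASCADE**
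>
> **Input:** a set $U$ with $|U|\le n$, a number of rounds $r\ge1$, and $d\ge1$.
>
> 1. If some $r'<r$ has $\ell_{r'}\le d$, replace $r$ by the least such $r'$.
> 2. For $i=1,\dots,r$, put $b_i=\ell_{r+1-i}$ and $w_i^2=b_i+2(d+i)$. Replace $U$ by the output of Algorithm 1 with $u=w=w_i$ and $\epsilon=1/400$. If $i<r$ and $|U|>\kappa+6ne^{-b_i-d-i}$, abort.
>
> **Output:** $U$.

**Lemma 4.** *Algorithm 2 uses*
$$O\Big(\frac{Sn}N(d+\ell_r)+\kappa\Big(1+\frac SN\Big)(d+\ell_1)\Big)$$
*group tests. Each spike in $U$ is rejected by one of its sieves with probability at most $e^{-d}$. The probability that it aborts or outputs an empty cell is at most $\delta e^{-d}$.*

*Proof:* Step 1 at most doubles $d+\ell_r$, so we may work with the new value of $r$. A spike is rejected with probability at most $\sum_ie^{-w_i^2}\le e^{-d}$. By Lemma 3 with $\lambda=e^{d+i}$, round $i<r$ aborts with probability at most $\delta e^{-d-i}$. The last round keeps some empty cell with probability at most $2Ne^{-w_r^2}\le\delta e^{-d-r}$. Summing over $i$ proves the probability bounds.

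The first round costs $O((Sn/N+\kappa)(d+\ell_r))$. For $i\ge2$ we have $b_i>d\ge1$, so $b_{i+1}=e^{b_i}\ge2b_i$ when $2\le i<r$. Hence $w_i^2=O(b_i)$ for $i\ge2$, and $\sum_{i\ge2}b_i\le2\ell_1$. Since $b_{i+1}\le e^{b_i}$ for every $i<r$, the abort rule bounds the cost of round $i+1$ by
$$O\big((Sn/N)e^{-i}+\kappa(1+S/N)b_{i+1}\big).$$
Summing over $i$ completes the proof. □

### 4.2 Bounding the Required Measurements

*Proof of Theorem 2:* Put $\varrho=(p+\delta/\Lambda)^{1/k}\le1$. Let $U$ be a uniformly random set of $\min\{N,\lceil\varrho N\rceil+k\}$ cells. It contains all the spikes with probability at least $\varrho^k=p+\delta/\Lambda$. Since $\delta\le p$, we have $|U|/N\le p^{1/k}(1+2/\Lambda)$.

In the first round, make the tests of Lemma 2 and run Algorithm 1 on $U$ with
$$u^2=a+\ln(8\Lambda),\qquad w^2=\ell_R+3\ln(2\Lambda),\qquad \epsilon=\max\{\varepsilon,1/\Lambda\}/400 .$$
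If $R=1$, output $U'$. Otherwise abort if $|U'|>n:=\kappa+6N\Lambda^{-2}e^{-\ell_R}$. If not, run Algorithm 2 on $U'$ with $r=R-1$ and $d=u^2$.

By Lemmas 2, 3 and 4, each of the following contributes at most $\delta/(8\Lambda)$ to the failure probability:

- Equation 2 fails.
- The first sieve rejects a spike.
- The first sieve keeps an empty cell (when $R=1$) or causes an abort (when $R>1$).
- The cascade rejects a spike.
- The cascade aborts or outputs an empty cell.

The success probability is therefore at least $p$.

We have $u+w=\Lambda+O(\sqrt{\ln\Lambda})$ and $1+300\epsilon\le(1+\varepsilon)(1+1/\Lambda)$. So the first sieve costs at most
$$2(1+\varepsilon)p^{1/k}S\big(\Lambda+O(\sqrt{\ln\Lambda})\big)^2+O(\kappa\varepsilon^{-3}\Lambda^2).$$
The cascade costs $O(S+\kappa\ell_1)$, because $d=O(\Lambda^2)$, $\ell_{R-1}\le e^{\ell_R}$ and $\kappa\ell_1\le N$. Lemma 2 costs $O(S\ln(8\Lambda)+\kappa\ell_1)$. Both costs are absorbed by enlarging $c$. □

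### 4.3 A Special Case: The Second-Order Term

Most survivors of the first round have scores just above the threshold, where a spike is very unlikely to fall. Such cells can be retested much less reliably than the others.

*Proof of the upper bound in Theorem 3:* Put $u=\sqrt a$ and $w=\sqrt b\le\sqrt u$. For $u<400$ the claim follows from Corollary 1, so let $u\ge400$. Since $\ell_1\ge a>\sqrt a$, we have $R\ge2$. Also $\ell_{R-1}\le e^{\ell_R}\le ue^{w^2}$.

Set $u_0=\lceil u\rceil+2$, $u_z=u_0-z$ and $w_z=w+2+z$. For $z=0,\dots,u_0-1$, let $U_z$ be the output of Algorithm 1 on all $N$ cells with parameters $u_z$, $w_z$ and $\epsilon=1/u$. The tests depend only on $u_z+w_z$, so one set of readings serves every $z$. Add the tests of Lemma 2 to this round.

Abort if some $|U_z|$ exceeds $n_z=\kappa+6Ne^{z+3-w_z^2}$. Otherwise run Algorithm 2 on every $U_z$ in parallel, with $R-1$ rounds and
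$$d_z=u_0^2-u_{z+1}^2+z+1 .$$
Note that $z+3\le d_z\le(2u_0+1)(z+1)$. Output the union of the results.

Aborts and empty cells in the output have total probability at most $2\delta\sum_ze^{-z-3}<\delta/4$. For a given spike, consider the first of the sets $U_0,\dots,U_{u_0-1},U_{u_0}:=\emptyset$ that omits it. If this set is $U_{z+1}$, the spike can be lost only if cascade $z$ rejects it. So it is lost with probability at most
$$e^{-u_0^2}+\sum_ze^{-u_{z+1}^2-d_z}\le2e^{-u_0^2}\le\frac\delta{4k}.$$
Including Lemma 2, the failure probability is below $\delta$.

Since $\kappa u^3\le S/u$, the first round costs
$$2S(1+O(1/u))(u+w+5)^2=2S(a+2uw+O(u)).$$
Since $w_z^2\ge w^2+z^2$ and $d_z=O(\ell_1)$, the cascades together cost
$$O\Big(\sum_zSe^{z-z^2-w^2}\big(u(z+1)+ue^{w^2}\big)+u\kappa(1+S/N)\ell_1\Big)=O(Su).\qquad\square$$

## 5 Conclusion

In the noise-dominated regime, group tests in arbitrary finite-variance clutter are asymptotically as efficient as arbitrary linear tests in Gaussian clutter. This holds for every number of rounds. When $k/\delta\to\infty$, $R$ rounds attain the fully adaptive leading term exactly when $\ell_R=o(\ln(k/\delta))$.

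The lower-order constants in our proofs are large, and the decoder does not run in sublinear time as that of [1] can. The bounds also need not match when $S$ is much smaller than $\kappa\ell_1$. In such low-noise settings, real-valued adaptive tests are known to beat $k\ln N$ for approximate recovery [19].

## A Proof of Theorem 1

Fix a strategy that succeeds in Gaussian clutter with $m$ measurements. After normalizing each reading, $y_t=\langle v_t,f\rangle+\mathcal N(0,1)$ with $\|v_t\|_2^2=N/S$. Let $E_r(i)$ be the sum of $v_{t,i}^2$ over the first $r$ rounds. It is determined before round $r$ is observed, and always
$$\frac1N\sum_iE_R(i)\le\bar E:=m/S .$$

Compare the zero signal with a unit spike at cell $i$. On average over $i$, the probabilities of $\hat T=\{i\}$ differ by at least $1/2-1/N$. The average Kullback–Leibler divergence, computed under the zero signal, is at most $\bar E/2$. Pinsker's and Jensen's inequalities give $\bar E\ge4(1/2-1/N)^2\ge1/2$, which is the first claim.

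The remaining lower bounds in Theorems 1 and 3 are trivial if $\Lambda$ is bounded or $\bar E>2\Lambda^2$. We therefore assume that $\Lambda$ exceeds a large absolute constant and that $\bar E\le2\Lambda^2$. Write $u=\sqrt a$.

### A.1 Changes of Measure

**Lemma 5.** *Suppose that some initial data have the same law under $P$ and $Q$. Suppose that, given the past, observation $t$ is Gaussian with variance one under both laws, with means differing by $d_t$. Let $\mathcal L=dQ/dP$ and $\Delta=\sum d_t^2$ refer to the first $r$ rounds. For $x>0$ and $z\ge0$,*
$$Q\big(\mathcal L>e^{x^2+2xz},\ \Delta\le2x^2\ \big|\ \text{initial data}\big)\le e^{-z^2}.$$
*Consequently, if $\mathcal A$ is determined by the end of round $r$ and $\Delta\le2x^2$ on $\mathcal A$, then*
$$Q(\mathcal A)\le e^{x^2+2xz}P(\mathcal A)+e^{-z^2}.$$
*If $\mathcal A$ lies inside an event of probability $q$ determined by the initial data, the last term improves to $qe^{-z^2}$.*

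*Proof:* Under $Q$ we have $\ln\mathcal L=\Delta/2+M$, where $\exp(\lambda M-\lambda^2\Delta/2)$ has conditional mean one for every $\lambda$. On the displayed event, $M>2xz$. Apply Markov's inequality with $\lambda=z/x$. For the consequences, split $\mathcal A$ according to the size of $\mathcal L$. □

Fix $0<\eta\le\Lambda^{-2}$ and put $\rho=1+2\Lambda\eta$. Under the law $P$, the signal has spikes at uniformly random distinct cells $I_1,\dots,I_k$, forming a set $T$. The amplitudes $\xi_n\sim\mathcal N(\rho,\eta^2)$ are independent. Let $\mathcal V$ be the event that they all lie in $[1,1+4\Lambda\eta]$. On $\mathcal V$ the signal is admissible, and
$$P(\mathcal V^c)\le2ke^{-2\Lambda^2}\le2\delta e^{-\Lambda^2}. \tag{4}$$

Fix an index $n$ and write $I=I_n$. Let $P^0$ be the law in which the same data are drawn but spike $n$ is deleted from the signal. Under $P^0$, given everything except $I$, the cell $I$ is uniform on $N-k+1$ cells. The conditional mean of $E_R(I)$ is therefore at most
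$$\bar EN/(N-k+1)\le\bar E+1. \tag{5}$$

**Lemma 6.** *Let $\mathcal B=\mathcal V\cap\{\hat T=T\setminus\{I\}\}$. Then*
$$P^0(\mathcal B^c)\le1.05\,\delta,\qquad \mathbb E^0\big[(2a-E_R(I))_+;\,\mathcal B\big]\le32u,\qquad \bar E\ge2a-72u .$$

*Proof:* The first bound follows from Equation 4 and the success guarantee.

Under $P$, the $k$ events $\mathcal B$ obtained by varying $n$ are disjoint, equally likely failures. Hence $P(\mathcal B)\le\delta/k=e^{-u^2}$. For $0\le z\le(u-4)/2$, apply Lemma 5 with $Q=P^0$, $\Delta=\xi_n^2E_R(I)$ and $x=u-2z$. This gives
$$P^0\big(\mathcal B,\ \sqrt{E_R(I)/2}\le u-4-2z\big)\le e^{(u-z)^2-u^2}+e^{-z^2}\le2e^{-z^2}.$$
Integrating, the mean of $(u-\sqrt{E_R(I)/2})_+\mathbf 1_{\mathcal B}$ is at most $4+2\sqrt\pi<8$. The second bound follows from $(2a-E)_+\le4u(u-\sqrt{E/2})_+$.

The event $\mathcal B$ is determined by the data other than $I$. Equation 5 then gives $(2a-\bar E-1)P^0(\mathcal B)\le32u$, and $P^0(\mathcal B)\ge0.47$. □

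### A.2 Reduction to the First Rounds

Define $\mathcal A_R=\{\hat T=T\}$, and $\mathcal A_r=\{E_{r+1}(I)>\ell_{R-r}/32\}$ for $1\le r<R$. Each $\mathcal A_r$ is determined by the end of round $r$.

**Lemma 7.** *Suppose $\ell_R>1$. Then, for $1\le r\le R$,*
$$P^0(\mathcal A_r)\le100\Lambda^2e^{-\ell_{R+1-r}}. \tag{6}$$
*Suppose also that $r_0=R$, or that $r_0<R$ and $\ell_{R-r_0}\ge\Lambda^3$. Let $\mathcal F$ be the event that $\mathcal A_{r_0}$ fails for at least one index $n$. Then $P(\mathcal F\cup\mathcal V^c)\le(1+1/\Lambda)\delta$.*

*Proof:* For $r<R$ we have $\ell_{R-r}=e^{\ell_{R+1-r}}$, so Equation 6 follows from Equation 5 and Markov's inequality. The event $\mathcal A_R$ lies in $\mathcal B^c$ and requires $I$ to equal the one extra cell in the output. Hence $P^0(\mathcal A_R)\le1.05\,\delta/(N-k+1)\le3e^{-\ell_1}$.

Now let $r>r_0$ and $\ell=\ell_{R+1-r}\ge\Lambda^3$. On $\mathcal V\cap\mathcal A_r\setminus\mathcal A_{r-1}$ we have $\xi_n^2E_r(I)\le\ell/8$. Lemma 5 with $x=\sqrt\ell/4$ and $z=\sqrt\ell/2$ bounds the $P$-probability of this event by
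$$100\Lambda^2e^{-11\ell/16}+e^{-\ell/4}\le2e^{-\ell/4}.$$
Successive values of $\ell$ at least double, so the sum over $r$ and $n$ is at most $4ke^{-\Lambda^3/4}\le\delta/(2\Lambda)$. Add Equation 4 and $P(\mathcal V\setminus\mathcal A_R)\le\delta$. □

### A.3 Weakening One Spike

A failure probability of $\delta$ does not by itself limit each spike to $\delta/k$, because a design may correlate the errors. The random amplitudes rule this out.

We integrate out the amplitudes, so that the initial data are the seed and $I_1,\dots,I_k$. Let $\bar v_t\in\mathbb R^k$ be the restriction of $v_t$ to these cells. Put
$$A_t=\sum_{i\le t}\bar v_i\bar v_i^{\mathsf T},\qquad \Gamma_t=(\eta^{-2}\mathrm{Id}+A_t)^{-1},\qquad s_t^2=1+\bar v_t^{\mathsf T}\Gamma_{t-1}\bar v_t .$$
Suppose the amplitudes have law $\mathcal N(\vartheta,\eta^2\mathrm{Id})$ for some $\vartheta\in\mathbb R^k$. The tests are functions of the seed and past readings. So the posterior after $t$ readings is Gaussian, with covariance $\Gamma_t$ and mean $\Gamma_t(\eta^{-2}\vartheta+\sum_{i\le t}\bar v_iy_i)$. Given the past, it follows that
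$$\tilde y_t:=\frac{y_t-\bar v_t^{\mathsf T}\Gamma_{t-1}\sum_{i<t}\bar v_iy_i}{s_t}\sim\mathcal N(\langle\tilde v_t,\vartheta\rangle,1),\qquad \tilde v_t:=\frac{\Gamma_{t-1}\bar v_t}{\eta^2s_t}. \tag{7}$$
This change of variables is invertible and does not involve $\vartheta$.

The Sherman–Morrison formula gives $\tilde v_t\tilde v_t^{\mathsf T}=\eta^{-4}(\Gamma_{t-1}-\Gamma_t)$. Summing,
$$\sum_{i\le t}\tilde v_i\tilde v_i^{\mathsf T}=A_t(\mathrm{Id}+\eta^2A_t)^{-1}.$$
In the semidefinite order, this matrix is at most $A_t$ and at most $\eta^{-2}\mathrm{Id}$. Let $G_r$ be the sum of $\tilde v_t\tilde v_t^{\mathsf T}$ over round $r$ alone, treating round 2 as empty if $R=1$. It is determined before round $r$ is observed, and
$$\sum_{n'}G_r(n,n')^2\le\eta^{-4},\qquad \sum_{r'\le r}G_{r'}(n,n)\le E_r(I_n). \tag{8}$$

**Lemma 8.** *Let $H$ be a set of cells depending only on the seed. Put $q=\mathbb E(|H|/N)$ and $q_2=\mathbb E(|H|/N)^2$. For each $n$ and $r=1,2$, let $\tau_{n,r}\in[0,1]$ be determined before round $r$, and suppose that always*
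$$\sum_r\tau_{n,r}^2G_r(n,n)\le2x^2 .$$
*Obtain $Q_n$ from $P$ by subtracting $\tau_{n,r}\tilde v_{t,n}$ from the conditional mean of each $\tilde y_t$ in round $r\le2$. Then, for $\mathcal F$ as in Lemma 7, some $n$ satisfies*
$$Q_n(\mathcal F,\ I_n\in H)\le e^{-9}q+\Big(1.25\,\delta q_2+900\,\eta^{-4}e^{(x+3)^2-a}\Big)^{1/2}.$$

*Proof:* Let $\mathcal L_n=dQ_n/dP$, and set
$$Z_n=\mathcal L_n\,\mathbf 1\{I_n\in H,\ \mathcal L_n\le e^{(x+3)^2}\},\qquad Z=\frac1k\sum_nZ_n .$$
By Lemma 5 with $z=3$, the average of $Q_n(\mathcal F,I_n\in H)$ is at most $e^{-9}q+\mathbb E[Z\mathbf 1_{\mathcal F}]$.

We have $\mathcal L_n\mathcal L_{n'}=\mathcal L_{nn'}e^{C_{nn'}}$, where $C_{nn'}=\sum_r\tau_{n,r}\tau_{n',r}G_r(n,n')$. Here $\mathcal L_{nn'}$ is the likelihood ratio for the sum of the two shifts, so it has mean one given the initial data. If $n\ne n'$ and $C_{nn'}\le1/10$, then
$$Z_nZ_{n'}\le e^{1/10}\mathcal L_{nn'}\mathbf 1\{I_n,I_{n'}\in H\},$$
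and the right side has mean at most $e^{1/10}q_2$.

Every other pair has $n'=n$ or $|G_r(n,n')|>1/20$ for some $r\le2$. By Equation 8, on every sample path each $n$ has at most $801\eta^{-4}$ such partners $n'$. For these pairs we use $Z_nZ_{n'}\le\mathcal L_ne^{(x+3)^2}$. Therefore
$$\mathbb EZ^2\le e^{1/10}q_2+801\,\eta^{-4}e^{(x+3)^2}/k .$$
The Cauchy–Schwarz inequality and $P(\mathcal F)\le1.1\,\delta$ finish the proof. □

### A.4 Completing the Proof

Take $\eta=\Lambda^{-2}$, $w=\sqrt{\ell_R}$ and $z=4\sqrt{\ln\Lambda}$. If $w\le8z$, Lemma 6 gives $\sqrt{\bar E/2}\ge u-36\ge\Lambda-8z-36$, and we are done.

So let $w>8z$. Lemma 7 then applies with $r_0=1$. For $\tau\in[0,1]$, let $P_\tau$ be the law in which spike $n$ has amplitude $\xi_n-\tau$. Suppose that $K\le2\Lambda^2$ and $(1-\tau)\sqrt{K/2}\le w-8z$. On $\mathcal V$ we then have $|\xi_n-\tau|\sqrt{K/2}\le w-7z$. Compare $P_\tau$ with $P^0$ by Lemma 5, with parameters $w-7z$ and $3z$, and use Equation 6. This gives
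$$P_\tau\big(\mathcal V\cap\mathcal A_1,\ E_1(I)\le K\big)\le100\Lambda^2e^{(w-4z)^2-w^2}+e^{-9z^2}\le2e^{-9z^2}. \tag{9}$$

*Case 1: $u\le2z$.* Take $\tau=0$ and $K=2(w-8z)^2$. Here $k\le e^{4z^2}$. By Lemma 7 and a union bound over Equation 9, all $k$ spikes have $E_1(I_n)>K$ with probability at least $p(1-2/\Lambda)$.

For each seed, at most a fraction $\bar E/K$ of the cells have $E_1(i)>K$. The same probability is therefore at most $(\bar E/K)^k$. Hence
$$\bar E\ge2p^{1/k}(1-2/\Lambda)(\Lambda-10z)^2 .$$

*Case 2: $u>2z$.* Take $K=2(\Lambda-10z)^2$, $x=u-2z$ and $\tau=x/(\Lambda-10z)$. Then $(1-\tau)\sqrt{K/2}=w-8z$. Suppose that $\bar E\le(1-1/\Lambda)K$. For each seed we can then choose a set $H$ of exactly $\lceil N/\Lambda\rceil$ cells with $E_1(i)\le K$. Thus $q\ge1/\Lambda$ and $q_2=q^2$.

Set $\tau_{n,1}=\tau\mathbf 1\{I_n\in H\}$ and $\tau_{n,2}=0$. By Equation 8, the hypothesis of Lemma 8 holds. By Equation 7, on $\{I_n\in H\}$ the first round has the same law under $Q_n$ as under $P_\tau$. Equations 4 and 9 therefore give, for every $n$,
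$$Q_n(\mathcal F,\ I_n\in H)\ge q-2e^{-9z^2}-e^{-\Lambda^2}\ge0.99\,q .$$
On the other hand, $(x+3)^2-a\le-z^2$. So for some $n$, Lemma 8 bounds the same probability by
$$e^{-9}q+\big(0.625\,q^2+900\Lambda^{-8}\big)^{1/2}\le0.8\,q .$$
This contradiction shows that $\bar E>2(1-1/\Lambda)(\Lambda-10z)^2$. Theorem 1 follows. □

## B Proof of the Lower Bound in Theorem 3

Keep the setting of Sections A.1–A.3, now with $\eta=e^{-2u}$ and $w=\sqrt b\le\sqrt u$. Since $\Lambda\le u+\sqrt u$, the number $u$ is large. If $w<60$, Lemma 6 suffices. So let $w\ge60$, and suppose for a contradiction that
$$\bar E\le2a+4u(w-30).$$

As in Section 4.3, $R\ge2$. Put $\ell=\ell_{R-1}=ue^{w^2}$, so that $u\le\ell\le e^u$. If $R>2$, then $\ell_{R-2}=e^\ell\ge\Lambda^3$. Hence Lemma 7 applies with $r_0=2$.

*Few cells receive extra energy.* Since $\delta\le1/u$, Lemma 6 gives $\mathbb E^0(2a-E_R(I))_+\le35u$. Together with Equation 5, this yields
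$$\mathbb E^0(E_R(I)-2a)_+\le4u(w-20). \tag{10}$$
Put $K=2(u+w-19)^2\ge2a+4u(w-19)$ and $H=\{i:E_1(i)\le K\}$. By Equation 10 and Markov's inequality, $q\ge1/w\ge u^{-1/2}$.

*The weakened laws.* Put $\tau=(u-10)/(u+w-19)$, and write $\gamma_r=G_r(n,n)$. If $I_n\notin H$, set both shifts to zero. Otherwise $\gamma_1\le K$, and we set
$$\tau_{n,1}=\tau,\qquad \tau_{n,2}=\phi\tau,\qquad \phi=\min\{1,(K-\gamma_1)/\gamma_2\},$$
with $\phi=1$ if $\gamma_2=0$. Then $\sum_r\tau_{n,r}^2\gamma_r\le\tau^2K=2(u-10)^2$. By Lemma 8 and $q_2\le q$, some $n$ satisfies
$$Q_n(\mathcal F,\ I\in H)\le e^{-9}q+\big(1.25\,q/u+900e^{49-6u}\big)^{1/2}\le q/10 . \tag{11}$$
Fix this $n$. Convexity gives $(1-\phi\tau)^2\le\phi(1-\tau)^2+1-\phi$. So, on $\{I\in H\}$,
$$\sum_{r\le2}(1-\tau_{n,r})^2\gamma_r\le2(w-9)^2+(E_2(I)-K)_+ . \tag{12}$$

*Two rare events.* Let $K_2=K+\ell/100\le e^u$. The event $\mathcal A_2\cap\{I\in H\}$ is covered by
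$$\mathcal D_1=\{I\in H,\ E_2(I)>K_2\},\qquad \mathcal D_2=\mathcal A_2\cap\{I\in H,\ E_2(I)\le K_2\}.$$
Each $\mathcal D_r$ is determined by the end of round $r$, and $E_r(I)\le e^u$ on $\mathcal D_r$. Equations 10 and 6 give $P^0(\mathcal D_1)\le400we^{-w^2}$ and $P^0(\mathcal D_2)\le100\Lambda^2e^{-\ell}$.

Let $P'$ be the law in which spike $n$ has amplitude $\xi_n-\rho$. This amplitude exceeds $\eta\sqrt{2\ell}$ in magnitude with probability at most $2e^{-\ell}$. Lemma 5 with $x=e^{-u}$ and $z=\sqrt\ell$ then gives $P'(\mathcal D_r)\le2P^0(\mathcal D_r)+3e^{-\ell}$. Thus
$$P'(\mathcal D_1)\le10^3we^{-w^2},\qquad P'(\mathcal D_2)\le203\Lambda^2e^{-\ell}.$$

*Transfer to $Q_n$.* In the representation of Equation 7, the conditional means under $Q_n$ and $P'$ differ by $(\rho-\tau_{n,r})\tilde v_{t,n}$. Note that $(\rho-1)e^{u/2}\le1$. By the triangle inequality, the first round has $\sqrt{\Delta/2}\le w-8$ on $\mathcal D_1$. By Equation 12, the first two rounds have
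$$\sqrt{\Delta/2}\le w-8+\sqrt{\ell/200}\le\tfrac12\sqrt\ell-3$$
on $\mathcal D_2$. Lemma 5 with $z=3$ now gives
$$Q_n(\mathcal D_1)\le10^3we^{25-10w}+e^{-9}q\le q/10,$$
$$Q_n(\mathcal D_2)\le203\Lambda^2e^{-3\ell/4}+e^{-9}q\le q/10 .$$
Since $\mathcal A_2^c\subseteq\mathcal F$, we obtain $Q_n(\mathcal F,\ I\in H)\ge0.8\,q$, which contradicts Equation 11. Therefore $\bar E>2a+4\sqrt{ab}-120\sqrt a$. □
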